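\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bRS}{\beta_{\mathrm{RS}}}

\begin{document}
\title[Analytic continuation and the critical radius]{Analytic continuation and the critical radius of Gaussian mean shift detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A standard Gaussian vector is tested against a shift $rt$, where $t$ lies in an arbitrary bounded set. We prove that, for a suitable prior, the likelihood ratio stays bounded in $L^1$ on a complex domain of fixed shape that reaches any radius $r$ at which the minimax risk is bounded below. Conversely, such a bound excludes reliable detection at $(1-\varepsilon)r$. The domain has a cusp of exponent $3/2$, and this exponent is optimal.

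We deduce a principle valid for all priors with bounded support. If the likelihood ratio truncated at degree $k\to\infty$ is bounded in $L^2$ and the relative entropy is $o(k)$, then at a slightly smaller radius the likelihood ratio equals its truncation up to $o(1)$ in $L^1$. As applications, we approximate partition functions of mixed $p$-spin glasses without external field at all inverse temperatures below the replica symmetry threshold, and we prove the conjecture of El Alaoui and Jordan on spiked rectangular matrices with bounded priors.
\end{abstract}

\maketitle

\section{Introduction}
Lower bounds in high-dimensional testing usually come from the second moment of a likelihood ratio \cite{IS}. For Gaussian mean shifts, Abdalla, Paouris and Vershynin \cite{APV} expressed this bound through a correlation functional $\kappa(T)$ of the set of directions, and Zheng and Wang \cite{ZW} showed that it always has the right order. It can still miss the transition itself. For $T=\{e_1,\dots,e_n\}$ the second moment explodes at radius $\sqrt{\log n}$, while detection begins at $\sqrt{2\log n}$.

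This paper concerns the whole range of radii, including the gap: \emph{what controls the likelihood ratio all the way to the point where detection becomes reliable?} We answer by letting the radius take complex values.

Throughout, $G\sim\mathcal N(0,I_n)$, its law is $\gamma_n$, and $\|\cdot\|_p$ is the norm of $L^p(\gamma_n)$. For a function $f$ on $\R^n$ we write $\E f$ for $\E f(G)$.

\subsection{Worst case detection problem}
Let $T\subset\R^n$ be a nonempty bounded Borel set, for instance a subset of the sphere. The risk of testing $G$ against $G+rt$, with $t\in T$ unknown, is
\[
R_T(r)=\inf_{\psi:\R^n\to[0,1]}\Big\{\E\psi(G)+\sup_{t\in T}\E[1-\psi(G+rt)]\Big\}.
\]
Along a sequence of problems, detection is \emph{reliable} if the risk tends to zero. By the critical radius we mean the threshold for reliable detection; Corollary~\ref{cor:exact} gives the precise formulation. In \cite{APV} the errors are instead fixed at $0.1$.

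\subsection{Bayesian detection problem}
Now let $t$ be drawn from a prior $\mu$. All measures on directions in this paper have bounded support. For $z\in\mathbb C$ put
\[
\ell_{z,t}(x)=e^{z\langle t,x\rangle-z^2|t|^2/2},\qquad
\Lambda_z=\Lambda^\mu_z=\int \ell_{z,t}\,d\mu(t).
\]
For real $r$, the function $\Lambda_r$ is the likelihood ratio of $G+rt$ against $G$. The Bayes risk and the relative entropy are
\[
R_\mu(r)=\E\min(1,\Lambda_r),\qquad D_\mu(r)=\E\,\Lambda_r\log\Lambda_r .
\]
The minimax theorem gives $R_T(r)=\sup_\mu R_\mu(r)$, the supremum being over priors on $T$; see \cite{IS}. We call $\mu$ \emph{homogeneous} if it is the invariant probability measure on an orbit of a closed subgroup of $O(n)$.

\subsection{Main results}
If $t,t'$ are independent with law $\mu$, then
\begin{equation}\label{eq:series}
\|\Lambda_z\|_2^2=\sum_{j\ge0}|z|^{2j}\,\frac{\E\langle t,t'\rangle^j}{j!}.
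\end{equation}
The functional $\kappa_\mu=\sup_{j\ge1}(\E|\langle t,t'\rangle|^j/j!)^{1/j}$ of \cite{APV} therefore controls $\Lambda_z$ in the disc $|z|<\kappa_\mu^{-1/2}$. We replace $L^2$ by $L^1$, and the disc by a multiple of
\begin{equation}\label{eq:Omega}
\Omega=\Big\{\sigma+i\tau:\ |\sigma|<1,\quad |\tau|<\tfrac14(1-|\sigma|)^{3/2}\Big\}.
\end{equation}

\begin{theorem}[Informal]
Fix $\rho\in(0,1)$.
\begin{enumerate}
\item[(i)] For a bounded set $T$, let $M_T(r)=\inf_\mu\sup_{z\in\Omega}\|\Lambda^\mu_{rz}\|_1$, where $\mu$ ranges over priors on $T$. Then
\[
M_T(r)\le\frac1{R_T(r)}\qquad\text{and}\qquad
\frac1{R_T(\rho r)}\le\big(2M_T(r)\big)^{C(\rho)}.
\]
\item[(ii)] If $\mu$ is homogeneous, then $\Lambda_{\rho r}$ is within $C(\rho)e^{-c(\rho)k}/R_\mu(r)$ in $L^1$ of an explicit polynomial of degree at most $k$, built from the first $k$ moments of $\mu$.
\item[(iii)] Consider any sequence of priors with bounded support, and let $k\to\infty$. Suppose that the terms $j\le k$ of \eqref{eq:series} have bounded sum at $z=r$, and that $D_\mu(r)=o(k)$. Then $\Lambda_{\rho r}$ equals its Hermite truncation of degree $k$ up to $o(1)$ in $L^1$, and the two hypotheses are mutually contiguous at radius $\rho r$.
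\end{enumerate}
\end{theorem}

The three parts are Theorems~\ref{thm:worst}, \ref{thm:resum} and~\ref{thm:lowdeg}. They all rest on the continuation estimate of Theorem~\ref{thm:main}. Since $\rho$ may be arbitrarily close to $1$, no constant factor is lost in the radius. Proposition~\ref{prop:cusp} shows that the exponent $3/2$ in \eqref{eq:Omega} is optimal.

Part (iii) turns a low-degree calculation, normally read as evidence of computational hardness, into a bound on all tests. The only additional input is a crude estimate of the relative entropy. We use it on two problems left open in the literature.

Bencs, Liu and Regts \cite{BLR} gave quasipolynomial algorithms for partition functions of mixed $p$-spin glasses below the second moment threshold, and left open the rest of the replica symmetric phase. Theorem~\ref{thm:spin} covers every inverse temperature below the replica symmetry threshold in their models, which have no external field.

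El Alaoui and Jordan \cite{EJ} conjectured that the log-likelihood ratio of a spiked rectangular matrix is asymptotically normal up to the threshold at which the relative entropy becomes extensive. Theorem~\ref{thm:rect} proves this for bounded centered product priors.

\subsection{Related literature}
Zheng and Wang \cite{ZW} proved that, on the sphere, the radius of \cite{APV} lies between $(2\kappa(T))^{-1/2}$ and $8\kappa(T)^{-1/2}$, where $\kappa(T)=\inf_\mu\kappa_\mu$. They reweight the prior and apply the reverse H\"older inequality to an inverse likelihood ratio, at half the amplitude. Lemma~\ref{lem:real} adapts their argument to other amplitudes.

Nagda and Wein \cite{NW} showed that a test which beats the low-degree likelihood ratio can be boosted to a reliable one. They assume a comparison of polynomial norms under the two hypotheses and an expansion property. Their reduction is algorithmic. Our results make no claim about reductions between efficient tests, and they need neither assumption. For the low-degree method, and for moment estimates like those in our applications, see \cite{KWB}. Contiguity up to the free energy threshold was proved by spin glass methods for spiked Wigner matrices \cite{EKJ} and for Rademacher spiked tensors \cite{Chen}.

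Complex temperatures are well understood in the random energy model \cite{Der,KK}. The independent imaginary field in Lemma~\ref{lem:complex} is familiar from multiplicative chaos \cite{LRV}, and that lemma is closely related to Weissler's complex hypercontractivity \cite{Wei}. The change of variable in Theorem~\ref{thm:resum} comes from Barvinok's interpolation method \cite{Bar}.

\section{Continuation of the Likelihood Ratio}
We define $\Lambda^\nu_z$ as above for every finite positive measure $\nu$. The identity $\E\,\ell_{z,t}\ell_{z',t'}=e^{zz'\langle t,t'\rangle}$ shows that $z\mapsto\Lambda_z^\nu$ is entire with values in $L^2(\gamma_n)$, and that
\begin{equation}\label{eq:hermite}
\Lambda^\nu_z=\sum_{j\ge0}z^jh_j^\nu,\qquad
\E\,h_i^\nu h_j^{\nu'}=\frac{\mathbf 1_{\{i=j\}}}{j!}\iint\langle t,t'\rangle^j\,d\nu(t)\,d\nu'(t').
\end{equation}
Here $h_j^\nu$ belongs to the $j$-th Hermite chaos and depends linearly on $\int t^{\otimes j}d\nu$. In particular, $\|\Lambda_z^\nu\|_2$ depends only on $|z|$.

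The noise operator $U_\rho f(x)=\E f(\rho x+\sqrt{1-\rho^2}\,G)$ satisfies $U_\rho\Lambda^\nu_z=\Lambda^\nu_{\rho z}$. By Jensen's inequality, $\|\Lambda_r^\nu\|_p$ for $p\ge1$ and $D_\mu(r)$ are nondecreasing in $r\ge0$, and $R_\mu(r)$ is nonincreasing.

We use two classical inequalities. The first is Nelson's \cite{Nel}:
\begin{equation}\label{eq:nelson}
\|U_{\sqrt{p-1}}f\|_2\le\|f\|_p,\qquad 1<p\le2.
\end{equation}
The second is Borell's reverse inequality \cite{Bor}; see also \cite[Theorem 1(ii)]{CDP}. For $f,g\ge0$ and $0<\rho<1$,
\begin{equation}\label{eq:borell}
(\E f\cdot\E g)^q\le\E\big[f^q\,U_\rho(g^q)\big],\qquad q=\frac1{1-\rho}.
\end{equation}

Given a prior $\mu$ and a radius $r$, define the weight
\begin{equation}\label{eq:w}
w(t)=\E\min\Big(1,\frac1{\Lambda^\mu_r(G+rt)}\Big)\in(0,1].
\end{equation}
Then $\int w\,d\mu=R_\mu(r)$. If $\mu$ is homogeneous, $w$ is constant on the orbit, so it equals $R_\mu(r)$ there.

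\begin{theorem}\label{thm:main}
Let $\mu$ be a prior with bounded support and let $r>0$. Every positive measure $\nu\le w\mu$ satisfies
\[
\sup_{z\in\Omega}\|\Lambda^\nu_{rz}\|_1\le1 .
\]
In particular, if $\mu$ is homogeneous, then $\sup_{z\in\Omega}\|\Lambda^\mu_{rz}\|_1\le1/R_\mu(r)$.
\end{theorem}

The proof has two steps. Decreasing the radius slightly gains some integrability, and this integrability pays for an imaginary part.

\begin{lemma}\label{lem:real}
If $0\le\nu\le w\mu$ and $0<\rho<1$, then $\|\Lambda^\nu_{\rho r}\|_{1/\rho}\le1$.
\end{lemma}

\begin{proof}
Let $q=1/(1-\rho)$ and $f=\min(1,1/\Lambda_r^\mu)$, and take $g\ge0$ with $\|g\|_q=1$. Apply \eqref{eq:borell} to the translates $f(\cdot+rt)$ and $g(\cdot+\rho rt)$:
\[
\big(w(t)\,\E g(G+\rho rt)\big)^q\le\E\big[\big(f^q\,U_\rho(g^q)\big)(G+rt)\big].
\]
The $\mu$-integral of the right side is $\E[\Lambda_r^\mu f^q\,U_\rho(g^q)]$. This is at most $\E g^q=1$, because $\Lambda^\mu_rf^q\le1$. By Jensen's inequality,
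\[
\E[g\Lambda^\nu_{\rho r}]\le\int w(t)\,\E g(G+\rho rt)\,d\mu(t)\le1 .
\]
The exponent conjugate to $q$ is $1/\rho$, so duality completes the proof.
\end{proof}

\begin{lemma}\label{lem:complex}
Let $\nu$ be a finite positive measure, $1/2\le\rho<1$ and $\sigma,\tau\in\R$. Then
\[
\|\Lambda^\nu_{\sigma+i\tau}\|_1\le\|\Lambda^\nu_s\|_{1/\rho},
\qquad\text{where}\quad s^2=\frac{\sigma^2}{\rho}+\frac{\rho\,\tau^2}{(1-\rho)^2}.
\]
\end{lemma}

\begin{proof}
We may assume $s>0$. Set
\[
p=\frac1\rho,\qquad a=\frac\sigma{\sqrt\rho},\qquad b=\frac\tau{\sqrt{1-\rho}},\qquad b'=\frac b{\sqrt{p-1}},
\]
so that $a^2+b'^2=s^2$. For $v\in\mathbb C$ define
\[
F_v(x,y)=\int\ell_{a,t}(x)\,\ell_{v,t}(y)\,d\nu(t).
\]
Let $X,Y$ be independent standard Gaussian vectors and $V=\sqrt\rho\,X+\sqrt{1-\rho}\,Y$. Rotating the pair $(X,Y)$ and integrating out the component independent of $V$ gives
\[
\E[F_{ib}(X,Y)\mid V]=\Lambda^\nu_{\sigma+i\tau}(V).
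\]
Hence $\|\Lambda^\nu_{\sigma+i\tau}\|_1\le\E|F_{ib}(X,Y)|$.

For fixed $x$ we have $F_v(x,\cdot)=\Lambda_v^{\nu_x}$, where $d\nu_x(t)=\ell_{a,t}(x)\,d\nu(t)$. Its $L^2$ norm depends only on $|v|$, so \eqref{eq:nelson} gives
\[
\|F_{ib}(x,\cdot)\|_1\le\|F_{ib}(x,\cdot)\|_2=\|F_{b}(x,\cdot)\|_2\le\|F_{b'}(x,\cdot)\|_p .
\]
Integrating in $x$ yields $\E|F_{ib}(X,Y)|\le(\E F_{b'}(X,Y)^p)^{1/p}$. Finally,
\[
F_{b'}(X,Y)=\Lambda_s^\nu\big((aX+b'Y)/s\big),
\]
and the argument on the right is a standard Gaussian vector.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z=\sigma+i\tau\in\Omega$ and choose $\rho=(1+|\sigma|)/2\in[1/2,1)$. Then
\[
|\sigma|\le\rho^2,\qquad \tau^2\le\tfrac12(1-\rho)^3\le\rho(1-\rho)^3 .
\]
The number $s$ of Lemma~\ref{lem:complex} thus satisfies $s^2\le\rho^3+\rho^2(1-\rho)=\rho^2$. Applying that lemma to $rz$, and then Lemma~\ref{lem:real}, we obtain
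\[
\|\Lambda^\nu_{rz}\|_1\le\|\Lambda^\nu_{sr}\|_{1/\rho}\le\|\Lambda^\nu_{\rho r}\|_{1/\rho}\le1.\qedhere
\]
\end{proof}

\subsection{The cusp is necessary}
For $T=\{e_1,\dots,e_n\}$, which is the random energy model, the high temperature region has a right-angled corner at the critical point \cite{Der,KK}. General sets need not have such a corner.

\begin{proposition}\label{prop:cusp}
Let $\varepsilon>0$ be sufficiently small and $z=\sqrt{1-\varepsilon}\,\exp(3i\varepsilon^{3/2})$. There is a sequence of homogeneous priors on unit spheres, and of radii, for which
\[
R_\mu(r)\to1\qquad\text{and}\qquad\|\Lambda_{rz}\|_1\to\infty .
\]
\end{proposition}

As $\varepsilon\to0$, we have $\operatorname{Im}z/(1-\operatorname{Re}z)^{3/2}\to6\sqrt2<9$. So Theorem~\ref{thm:main} fails if the constant $1/4$ in \eqref{eq:Omega} is replaced by $9$, or if the exponent is decreased.

\begin{proof}
\textbf{Construction.} Fix a large integer $J$. Put $L=2\log J$ and
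\[
\Gamma(u)=(1-2\varepsilon)u+\varepsilon e^{-1/\varepsilon}(e^{u/\varepsilon}-1).
\]
For an integer $m$ let $s=\lceil mL\varepsilon e^{-1/\varepsilon}\rceil$. The space is the orthogonal sum of $J$ copies of $\R\oplus(\R^m)^s$. The shift $rt$ is supported in one uniformly chosen copy, where it equals
\[
\big(\sqrt{(1-2\varepsilon)L},\ \varepsilon^{-1/2}e_{i_1},\dots,\varepsilon^{-1/2}e_{i_s}\big)
\]
with $i_1,\dots,i_s$ independent and uniform in $[m]$. The radius $r$ is the common length of these vectors. The prior is homogeneous under a group of coordinate permutations.

For fixed $\zeta\in\mathbb C$, the variable $\Lambda_{r\zeta}(G)$ is the average of $J$ independent terms. Each term is a Gaussian exponential times $\prod_{j\le s}(1+Y_j)$. Here the $Y_j$ are independent, and each is an average of $m$ independent centered variables with a fixed law having all moments. The central limit theorem applies to $\sum_jY_j$. Since $\E|Y_j|^4=O(m^{-2})$, both $\sum_j(Y_j^2-\E Y_j^2)$ and $\sum_j|Y_j|^3$ tend to zero in probability. Expanding the logarithm, we find that as $m\to\infty$,
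\[
\Lambda_{r\zeta}(G)\ \Longrightarrow\ \overline W(\zeta):=\frac1J\sum_{i\le J}W_i,
\qquad W_i=\exp\big(X_i-\tfrac12\E X_i^2\big).
\]
The $X_i$ are independent centered complex Gaussian variables with $\E X_i^2=L\Gamma(\zeta^2)$ and $\E|X_i|^2=L\Gamma(|\zeta|^2)$.

\medskip
\textbf{The point $\zeta=1$.} Since $\Gamma(1)<1$, we can choose $p\in(1,2]$ with $p\Gamma(1)<1$. The von Bahr--Esseen inequality gives
\[
\E|\overline W(1)-1|^p\le CJ^{1-p}\,\E W_1^p=CJ^{(p-1)(p\Gamma(1)-1)}\to0\qquad(J\to\infty).
\]

\medskip
\textbf{The point $\zeta=z$.} Let $v_\pm=\frac12\big(\Gamma(|z|^2)\pm\operatorname{Re}\Gamma(z^2)\big)$. Then
\[
|W_i|=\exp\big(\sqrt{Lv_+}\,g_i-\tfrac L2(v_+-v_-)\big)
\]
with independent standard Gaussians $g_i$. Since $\max_ig_i/\sqrt L\to1$ in probability,
\[
\frac1J\max_i|W_i|=J^{\,v_--(1-\sqrt{v_+})^2+o_{\PP}(1)} .
\]
The number $(z^2-|z|^2)/\varepsilon$ has real part $O(\varepsilon^2)$ and imaginary part $6\sqrt\varepsilon\,(1+O(\varepsilon))$. Therefore
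\[
v_-=\frac9e\,\varepsilon^2+O(\varepsilon^3),\qquad
1-\sqrt{v_+}=\frac{3-e^{-1}}2\,\varepsilon+O(\varepsilon^2).
\]
As $9/e>9/4$, the exponent of $J$ is positive for small $\varepsilon$. Symmetrization with independent copies $W_i'$ now gives
\[
2\,\E|\overline W(z)|\ge\frac1J\,\E\max_i|W_i-W_i'|\ge\frac1J\big(\E\max_i|W_i|-1\big)\to\infty .
\]
Take $m$ sufficiently large for each $J$. The two assertions follow from weak convergence and Fatou's lemma.
\end{proof}

\section{Critical Radius: The Bayesian Setting}
Beyond the second moment threshold, the terms of the Hermite series \eqref{eq:hermite} can grow exponentially with the degree. Theorem~\ref{thm:main} allows us to sum the series anyway, with weights that depend on neither the prior nor the dimension.

Fix $\rho\in(0,1)$ and set
\[
b=\frac{(1-\rho)^{3/2}}{20},\qquad\theta=1-e^{-\rho/b},\qquad\varphi(u)=-b\log(1-\theta u).
\]
Then $\varphi(1)=\rho$, and $\varphi/\rho$ is the generating function of a probability law on $\{1,2,\dots\}$. Let $Y_1,Y_2,\dots$ be independent with this law, and define
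\[
\omega_{j,k}=\PP(Y_1+\dots+Y_j\le k),\qquad
Q_k^\nu=\sum_{j=0}^k\omega_{j,k}\,(\rho r)^j\,h_j^\nu .
\]
The weights lie in $[0,1]$ and vanish for $j>k$. For fixed $j$ they tend to $1$ as $k\to\infty$.

\begin{theorem}\label{thm:resum}
There are $c,C>0$ depending only on $\rho$ such that, for every prior $\mu$ with bounded support, every $r>0$, every $0\le\nu\le w\mu$ and every $k$,
\[
\|\Lambda^\nu_{\rho r}-Q_k^\nu\|_1\le Ce^{-ck}.
\]
In particular, if $\mu$ is homogeneous, then $\|\Lambda^\mu_{\rho r}-Q_k^\mu\|_1\le Ce^{-ck}/R_\mu(r)$.
\end{theorem}

\begin{proof}
Choose $\lambda\in(1,1/\theta)$ with $\varphi(\lambda)=(1+\rho)/2$. For $|u|\le\lambda$, positivity of the coefficients gives $|\varphi(u)|\le(1+\rho)/2$. Also $\operatorname{Re}(1-\theta u)>0$, so
\[
|\operatorname{Im}\varphi(u)|<\frac{\pi b}2<\frac14\Big(\frac{1-\rho}2\Big)^{3/2}.
\]
Thus $\varphi$ maps the disc $|u|\le\lambda$ into $\Omega$. Expand
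\[
\Lambda^\nu_{r\varphi(u)}=\sum_{m\ge0}u^mA_m,\qquad
A_m=\sum_{j\le m}\PP(Y_1+\dots+Y_j=m)\,(\rho r)^jh_j^\nu .
\]
Theorem~\ref{thm:main} and Cauchy's estimate give $\|A_m\|_1\le\lambda^{-m}$. Since $Q_k^\nu=\sum_{m\le k}A_m$, the error at $u=1$ is at most $\lambda^{-k}/(\lambda-1)$.
\end{proof}

The risk of the test $\{Q_k^\mu>1\}$ exceeds the Bayes risk by at most $\|\Lambda^\mu_{\rho r}-Q^\mu_k\|_1$. So if $\mu$ is homogeneous and $R_\mu(r)\ge0.1$, then $O_\rho(\log(2/\delta))$ moments give a test at radius $\rho r$ that is optimal up to $\delta$.

We also need a lower tail bound.

\begin{lemma}\label{lem:tail}
For every prior, $0<\rho<1$ and $u>0$, we have
\[
\PP(\Lambda_{\rho r}(G)\le u)\le u^{1-\rho}/R_\mu(r).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:borell} to $f=\mathbf 1\{\Lambda_{\rho r}\le u\}$ and $g=\min(1,\Lambda_r)$. Since $g^q\le\Lambda_r$, the right side is at most $\E[f\Lambda_{\rho r}]\le u$.
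\end{proof}

In the next theorem, the dimension, the prior $\mu$, the radius $r$ and the integer $k$ all vary along a sequence. The supports need not be uniformly bounded.

\begin{theorem}\label{thm:lowdeg}
Let the priors have bounded support and let $k\to\infty$. Assume:
\begin{enumerate}
\item[(a)] $\sum_{j\le k}r^{2j}\,\E\langle t,t'\rangle^j/j!\le K$ for a constant $K$;
\item[(b)] either $D_\mu(r)=o(k)$, or $\mu$ is homogeneous and $R_\mu(r)\ge e^{-o(k)}$.
\end{enumerate}
Then for every fixed $\rho\in(0,1)$ and every sequence $d\to\infty$ with $d\le k$,
\begin{equation}\label{eq:lowdeg}
\Big\|\Lambda^\mu_{\rho r}-\sum_{j\le d}(\rho r)^jh_j^\mu\Big\|_1\to0 .
\end{equation}
Moreover, the laws of $G$ and $G+\rho rt$ are mutually contiguous. In particular, $\liminf R_\mu(\rho r)>0$.
\end{theorem}

\begin{proof}
\textbf{Typical directions.} We first check that $\int\log(1/w)\,d\mu=o(k)$. In the homogeneous case of (b), this holds because $w=R_\mu(r)$. In the other case, Jensen's inequality in \eqref{eq:w} gives
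\[
\int\log(1/w)\,d\mu\le\E\,\Lambda_r\log_+\Lambda_r\le D_\mu(r)+1 .
\]
Let $c$ be the constant of Theorem~\ref{thm:resum} and let $S=\{w\ge e^{-ck/2}\}$. By Markov's inequality, $\mu(S^c)\to0$. Write $\mu'$ and $\mu''$ for the restrictions of $\mu$ to $S$ and $S^c$. Since $e^{-ck/2}\mu'\le w\mu$, Theorem~\ref{thm:resum} gives
\begin{equation}\label{eq:step1}
\|\Lambda^\mu_{\rho r}-Q^{\mu'}_{k-1}\|_1\le\mu(S^c)+Ce^{ck/2-c(k-1)}\to0 .
\end{equation}

\medskip
\textbf{Exceptional directions.} Put $\zeta=r^2\langle t,t'\rangle$. The terms in (a) are nonnegative by \eqref{eq:hermite}, so each is at most $K$. For odd $j$, the arithmetic--geometric mean inequality gives
\[
\frac{|\zeta|^j}{j!}\le\frac{\zeta^{j-1}}{(j-1)!}+\frac{\zeta^{j+1}}{(j+1)!}.
\]
Hence $\E|\zeta|^j/j!\le2K$ for all $j<k$. By \eqref{eq:hermite},
\[
\|Q^{\mu''}_{k-1}\|_2^2\le\sum_{j<k}\frac{\rho^{2j}}{j!}\,\E\big[|\zeta|^j\,\mathbf 1\{t,t'\notin S\}\big].
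\]
The $j$-th term is at most $2K\rho^{2j}$. For fixed $j$, the expectation is at most $\mu(S^c)(\E\zeta^{2j})^{1/2}$, which tends to zero. By dominated convergence the sum tends to zero, so we may replace $\mu'$ by $\mu$ in \eqref{eq:step1}.

\medskip
\textbf{Removing the weights.} Dominated convergence also gives
\[
\Big\|Q^\mu_{k-1}-\sum_{j\le d}(\rho r)^jh_j^\mu\Big\|_2^2
\le K\sum_{j\le k}\rho^{2j}\big(\omega_{j,k-1}-\mathbf 1_{\{j\le d\}}\big)^2\to0 .
\]
This proves \eqref{eq:lowdeg}.

\medskip
\textbf{Contiguity.} By \eqref{eq:lowdeg} and (a),
\[
\PP(G+\rho rt\in A)\le\sqrt{K\gamma_n(A)}+o(1)
\]
uniformly in $A$. This gives one direction of contiguity, and it shows that $\liminf R_\mu(\rho r)>0$ for every $\rho<1$. Lemma~\ref{lem:tail}, applied at radius $\sqrt\rho\,r$ with parameter $\sqrt\rho$, then shows that $1/\Lambda_{\rho r}(G)$ is tight. This gives the other direction.
\end{proof}

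\begin{remark}
In (b), $o(k)$ cannot be replaced by $O(k)$. Take $\mu$ uniform on $\{e_1,\dots,e_n\}$, $r^2=3\log n$ and $k=\lfloor0.1\log n\rfloor$. The sum in (a) is at most $1+(er^2/k)^k/n\to1$, and $D_\mu(r)\le r^2/2$. Yet the largest coordinate detects reliably at radius $0.9r$.
\end{remark}

\subsection{Application to spin glasses}
Fix $a_2,\dots,a_P\ge0$ with $\sum_pa_p^2=1$, and let $\xi(x)=\sum_pa_p^2x^p$. Let $\sigma$ be uniform on $\{\pm1\}^N$ or on the sphere of radius $\sqrt N$, where $N\ge2$. With independent standard Gaussian coefficients, set
\[
H(\sigma)=\sum_{p=2}^P\frac{a_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\qquad Z_N(\beta)=\E_\sigma e^{\beta H(\sigma)} .
\]
The replica symmetry threshold is
\[
\bRS=\sup\big\{\beta\ge0:\ N^{-1}\E\log Z_N(\beta)\to\beta^2/2\big\}.
\]
In general it is larger than the second moment threshold \cite{BLR}. Write $W_N(z)=Z_N(z)/\E Z_N(z)$, and let $W_N^{[2]}(z)$ be the same ratio for the quadratic part of $H$ alone.

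\begin{theorem}\label{thm:spin}
Let $0<\beta<\bRS$. There are $c,C>0$, independent of $N$, such that the following hold.
\begin{enumerate}
\item[(i)] $\E|W_N(z)|\le C$ for all $z\in\beta\Omega$.
\item[(ii)] For every $k\ge1$, one can compute from the coefficients, deterministically and in $N^{Ck}$ arithmetic operations, a number $\widehat Z$ with
\[
\PP\big(|\widehat Z/Z_N(\beta)-1|>e^{-ck}\big)\le Ce^{-ck}.
\]
\item[(iii)] $\E\sup_{z\in E}|W_N(z)-W_N^{[2]}(z)|\to0$ for every compact $E\subset\beta\Omega$. In particular, if $a_2=0$, then $Z_N$ has no zeros in $E$ with probability tending to one.
\end{enumerate}
\end{theorem}

Thus relative error $\eta$ with failure probability $\delta$ costs $N^{O(\log(2/(\eta\delta)))}$ operations. This is polynomial for fixed $\eta,\delta$, and quasipolynomial when they are inverse powers of $N$.

\begin{proof}
Let $\mu$ be the law of the unit vector $t=\bigoplus_pa_p(\sigma/\sqrt N)^{\otimes p}$. It is homogeneous under sign changes or rotations of $\sigma$, and $W_N(z)=\Lambda_{z\sqrt N}(G)$, where $G$ is the vector of coefficients. Write $R(\beta)=R_\mu(\beta\sqrt N)$. We claim that
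\begin{equation}\label{eq:spinrisk}
\inf_NR(\beta)>0\qquad\text{for every }\beta<\bRS .
\end{equation}

By Jensen's inequality and the bound $\log_+x\le x$,
\[
\log R(\beta)\ge\E\log W_N(\beta)-1 .
\]
Since $R$ is nonincreasing, $R(\beta)\ge e^{-o(N)}$ for all $\beta<\bRS$.

This forces $2a_2^2\bRS^2\le1$. Indeed, after symmetrization and scaling, the quadratic block of the observation is a GOE matrix with a rank one spike of strength $\lambda=\sqrt2a_2\beta$. If $\lambda>1$, its top eigenvalue tends to $\lambda+1/\lambda$, against $2$ under the null \cite{BN11}. Gaussian concentration then makes $R(\beta)$ exponentially small in $N$.

Next, $\zeta=\beta^2N\langle t,t'\rangle$ equals $\beta^2N\xi(S/\sqrt N)$, where $S=\langle\sigma,\sigma'\rangle/\sqrt N$. The variable $S$ is symmetric, and its even moments are at most those of a standard Gaussian $g$. Since $\xi$ has nonnegative coefficients, replacing $S$ by $g$ can only increase $\E\zeta^j$. We use
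\[
\E g^{2j}\le2^jj!,\qquad\E|g|^{pj}\le(pj)^{pj/2},\qquad j!\ge(j/e)^j .
\]
Minkowski's inequality gives
\[
\Big(\frac{\E\zeta^j}{j!}\Big)^{1/j}\le\beta^2\Big(2a_2^2+e\sum_{p\ge3}a_p^2\,p^{p/2}(j/N)^{p/2-1}\Big).
\]
For $\beta<\bRS$ and a small $c_0>0$, the right side is at most a constant less than $1$ for all $j\le c_0N$. So Theorem~\ref{thm:lowdeg} applies with $k=\lfloor c_0N\rfloor$ at every $\beta<\bRS$. This proves \eqref{eq:spinrisk}.

\medskip
Part (i) follows from \eqref{eq:spinrisk} and Theorem~\ref{thm:main}.

\medskip
For (ii), choose $\beta'\in(\beta,\bRS)$ and take $r=\beta'\sqrt N$, $\rho=\beta/\beta'$ and
\[
\widehat Z=e^{N\beta^2/2}Q_k^\mu(G).
\]
By Theorem~\ref{thm:resum}, $\E|Q^\mu_k-W_N(\beta)|\le Ce^{-3c_1k}$ for some $c_1>0$. Markov's inequality gives $|Q_k^\mu-W_N(\beta)|\le e^{-2c_1k}$ outside an event of probability $Ce^{-c_1k}$. Lemma~\ref{lem:tail} gives $W_N(\beta)>e^{-c_1k}$ outside an event of probability $Ce^{-(1-\rho)c_1k}$. Together these prove the error bound.

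To evaluate $Q_k^\mu$, note that $j!\,h_j^\mu(G)=\E_\sigma\mathrm{He}_j(H(\sigma)/\sqrt N)$, where $\mathrm{He}_j$ is the monic Hermite polynomial. For $j\le k$ this is the average of a polynomial of degree at most $Pk$ in $\sigma$. Expand it into at most $(N+1)^{Pk}$ monomials, whose averages are explicit.

\medskip
For (iii), $W_N^{[2]}$ is the conditional expectation of $W_N$ given the quadratic coefficients. Hence $\Delta_N=W_N-W_N^{[2]}$ is bounded in $L^1$ on $\beta\Omega$. Its $j$-th Taylor coefficient at zero has squared $L^2$ norm
\[
\frac1{j!}\Big(\E\big(N\xi(S/\sqrt N)\big)^j-\E(a_2^2S^2)^j\Big)\to0 .
\]
For any random variables $f_N$ with $|f_N|\le1$, Montel's theorem now shows that $\E[f_N\Delta_N(z)]\to0$ locally uniformly on $\beta\Omega$. As the $f_N$ are arbitrary, $\E|\Delta_N(z)|\to0$ locally uniformly. By the mean value property, $\sup_E|\Delta_N|$ is at most a constant times the integral of $|\Delta_N|$ over a compact neighborhood of $E$. This proves the convergence. If $a_2=0$, then $W_N^{[2]}=1$, which gives the last assertion.
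\end{proof}

\subsection{Another application: spiked rectangular matrices}
Here the prior need not be homogeneous. We observe
\[
\sqrt{\beta/N}\,uv^{\top}+G\in\R^{N\times M},\qquad M/N\to\alpha\in(0,\infty).
\]
All coordinates of $u$ and $v$ are independent. Those of $u$ have one fixed law and those of $v$ another, and both laws are bounded, centered and of variance one. Let $L_N(\beta)$ be the likelihood ratio against pure noise. Let $\beta_*$ be the supremum of those $\beta$ for which the relative entropy is $o(N)$.

El Alaoui and Jordan \cite{EJ} proved that, under the null,
\begin{equation}\label{eq:clt}
\log L_N(\beta)\ \Longrightarrow\ \mathcal N\Big(\tfrac14\log(1-\alpha\beta^2),\,-\tfrac12\log(1-\alpha\beta^2)\Big)
\end{equation}
in a region that shrinks as the supports grow. We use only the case of two Rademacher laws, where their region is $\alpha\beta^2<1$.

\begin{theorem}\label{thm:rect}
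For any two bounded centered laws of variance one and every $0<\beta<\beta_*$, we have $\alpha\beta^2<1$, the hypotheses are mutually contiguous, and \eqref{eq:clt} holds.
\end{theorem}

\begin{proof}
If $\alpha\beta^2>1$, the top singular value separates from its null limit \cite{BN12}. By Gaussian concentration, this gives a test with power tending to one and exponentially small level. The relative entropy is then at least of order $N$. Hence $\alpha\beta_*^2\le1$.

Let $\mu$ be the law of $t=uv^\top$ and let $r=\sqrt{\beta/N}$. Then
\[
\zeta=r^2\langle t,t'\rangle=\beta\sqrt{M/N}\,S_1S_2,\qquad
S_1=\frac{\langle u,u'\rangle}{\sqrt N},\quad S_2=\frac{\langle v,v'\rangle}{\sqrt M},
\]
where $S_1,S_2$ are independent. For every $\varepsilon>0$ there is $c_0>0$ such that $\E e^{sS_i}\le e^{(1+\varepsilon)s^2/2}$ whenever $s^2\le c_0N$. Apply the inequality $|x|^j\le(j/(es))^je^{s|x|}$ with $s=\sqrt{j/(1+\varepsilon)}$. For $1\le j\le c_0N$ we obtain $\E|S_i|^j\le2((1+\varepsilon)j/e)^{j/2}$, and therefore
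\begin{equation}\label{eq:rectmom}
\E|\zeta|^j/j!\le4\big((1+\varepsilon)\beta\sqrt{M/N}\big)^j .
\end{equation}
Taking $\varepsilon$ small, we see that the hypotheses of Theorem~\ref{thm:lowdeg} hold with $k=\lfloor c_0N\rfloor$ at every $\beta<\beta_*$. Applying the theorem at a slightly larger parameter gives mutual contiguity at $\beta$. It also gives
\[
\Big\|\Lambda_r^\mu-\sum_{j\le d}r^jh_j^\mu\Big\|_1\to0
\]
whenever $d\to\infty$ slowly.

Let $\mu_0$ be the prior with Rademacher coordinates. For $\mu_0$, the bound \eqref{eq:rectmom} holds for all $j$ with $\varepsilon=0$. So $\Lambda_r^{\mu_0}$ is approximated by its truncations as well.

Fix $j$, and draw each of $t,t'$ independently from either $\mu$ or $\mu_0$. In every case, the central limit theorem with convergence of moments gives $\E\zeta^j\to(\beta\sqrt\alpha)^j(\E g^j)^2$. By \eqref{eq:hermite}, $r^j\|h_j^\mu-h_j^{\mu_0}\|_2\to0$. Letting $d$ grow sufficiently slowly, we conclude that
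\[
\|\Lambda_r^\mu-\Lambda_r^{\mu_0}\|_1\to0 .
\]
Thus \eqref{eq:clt} passes from $\mu_0$ to $\mu$.
\end{proof}

\section{Critical Radius: Worst-Case Detection}
We now prove a converse to Theorem~\ref{thm:main}. Recall that
\[
M_T(r)=\inf_\mu\,\sup_{z\in\Omega}\|\Lambda^\mu_{rz}\|_1,
\]
where $\mu$ ranges over priors on $T$.

\begin{theorem}\label{thm:worst}
For every $\rho\in(0,1)$ there is $C(\rho)$ such that, for every nonempty bounded Borel set $T\subset\R^n$ and every $r>0$,
\[
M_T(r)\le\frac1{R_T(r)}\qquad\text{and}\qquad
\frac1{R_T(\rho r)}\le\big(2M_T(r)\big)^{C(\rho)}.
\]
\end{theorem}

\begin{proof}
If $\mu$ is a prior on $T$, then so is $w\mu/R_\mu(r)$. Theorem~\ref{thm:main} gives $M_T(r)\le1/R_\mu(r)$, and the first inequality follows from the minimax theorem.

For the second, fix a prior $\mu$ on $T$ and put
\[
M=\sup_{z\in\Omega}\|\Lambda_{rz}\|_1\ge1,\qquad R=R_\mu(\rho r).
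\]
Since $R_T(\rho r)\ge R$, it suffices to show that $R\ge(2M)^{-C(\rho)}$ with $C(\rho)\ge1$. We may assume $R<1/2$.

The set $A=\{\Lambda_{\rho r}\le1\}$ is convex, because $\Lambda_{\rho r}$ is a convex function. It is the acceptance region of a Bayes test, so
\[
\gamma_n(A^c)+\int\gamma_n(A-\rho rt)\,d\mu(t)=R .
\]
In particular $\gamma_n(A)\ge1/2$. For each $t$, the function $s\mapsto\gamma_n(A-srt)$ is log-concave. Hence, for $s\ge\rho$,
\[
\gamma_n(A-\rho rt)\ge\min\big\{\gamma_n(A),\gamma_n(A-srt)\big\}\ge\tfrac12\gamma_n(A-srt).
\]
The entire function $F(z)=\E[\Lambda_{rz}\mathbf 1_A]$ therefore satisfies
\[
F(0)\ge\tfrac12,\qquad|F|\le M\ \text{ on }\overline\Omega,\qquad|F|\le2R\ \text{ on }[\rho,1].
\]
Let $\eta>0$ be the harmonic measure of the slit $[\rho,1)$ in the domain $\Omega\setminus[\rho,1)$, seen from the origin. It depends only on $\rho$. Since $\log|F|$ is subharmonic,
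\[
\tfrac12\le(2R)^\eta M^{1-\eta}.
\]
Thus $R\ge(2M)^{-1-1/\eta}$.
\end{proof}

\begin{corollary}\label{cor:exact}
For any nonempty bounded Borel sets $T_N$ and radii $r_N>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\liminf_NR_{T_N}(\rho r_N)>0$ for every $\rho\in(0,1)$.
\item[(ii)] $\limsup_NM_{T_N}(\rho r_N)<\infty$ for every $\rho\in(0,1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply the first inequality of Theorem~\ref{thm:worst} at radius $\rho r_N$. Apply the second at radius $\sqrt\rho\,r_N$ with parameter $\sqrt\rho$.
\end{proof}

\begin{remark}[Open problems]
This description of the critical radius is analytic. It does not provide the geometric formula for $\kappa(T)$ requested in \cite{APV}. Our proof of Theorem~\ref{thm:resum} gives $c(\rho)=\exp(-O((1-\rho)^{-3/2}))$, and we do not know the best dependence on $\rho$. We also do not know the largest domain on which Theorem~\ref{thm:main} holds.
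\end{remark}

\begin{thebibliography}{99}
\bibitem{APV} P. Abdalla, G. Paouris and R. Vershynin, \emph{On the geometry of Gaussian mean shift detection}, arXiv:2611.14264.
\bibitem{Bar} A. Barvinok, \emph{Combinatorics and Complexity of Partition Functions}, Springer, 2016.
\bibitem{BN11} F. Benaych-Georges and R. R. Nadakuditi, \emph{The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices}, Adv. Math. 227 (2011).
\bibitem{BN12} F. Benaych-Georges and R. R. Nadakuditi, \emph{The singular values and vectors of low rank perturbations of large rectangular random matrices}, J. Multivariate Anal. 111 (2012).
\bibitem{BLR} F. Bencs, K. Liu and G. Regts, \emph{On zeros and algorithms for disordered systems: mean-field spin glasses}, arXiv:2507.15616.
\bibitem{Bor} C. Borell, \emph{Positivity improving operators and hypercontractivity}, Math. Z. 180 (1982).
\bibitem{Chen} W.-K. Chen, \emph{Phase transition in the spiked random tensor with Rademacher prior}, Ann. Statist. 47 (2019).
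\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris, \emph{Improved H\"older and reverse H\"older inequalities for Gaussian random vectors}, Adv. Math. 280 (2015).
\bibitem{Der} B. Derrida, \emph{The zeroes of the partition function of the random energy model}, Physica A 177 (1991).
\bibitem{EJ} A. El Alaoui and M. I. Jordan, \emph{Detection limits in the high-dimensional spiked rectangular model}, Conference on Learning Theory, 2018.
\bibitem{EKJ} A. El Alaoui, F. Krzakala and M. I. Jordan, \emph{Fundamental limits of detection in the spiked Wigner model}, Ann. Statist. 48 (2020).
\bibitem{IS} Yu. I. Ingster and I. A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, 2003.
\bibitem{KK} Z. Kabluchko and A. Klimovsky, \emph{Complex random energy model: zeros and fluctuations}, arXiv:1201.5098.
\bibitem{KWB} D. Kunisky, A. S. Wein and A. S. Bandeira, \emph{Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio}, arXiv:1907.11636.
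\bibitem{LRV} H. Lacoin, R. Rhodes and V. Vargas, \emph{Complex Gaussian multiplicative chaos}, Comm. Math. Phys. 337 (2015).
\bibitem{NW} A. Nagda and A. S. Wein, \emph{From weak to strong testing in Gaussian models}, arXiv:2609.36050.
\bibitem{Nel} E. Nelson, \emph{The free Markoff field}, J. Funct. Anal. 12 (1973).
\bibitem{Wei} F. B. Weissler, \emph{Two-point inequalities, the Hermite semigroup, and the Gauss--Weierstrass semigroup}, J. Funct. Anal. 32 (1979).
\bibitem{ZW} Z. Zheng and Y. Wang, \emph{Adaptive minimax detection of heterogeneous Gaussian blocks}, arXiv:2612.47594.
\end{thebibliography}

\end{document}
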